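\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{itheorem}{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vH}{\bm{H}}
\newcommand{\vI}{\bm{I}}
\newcommand{\vM}{\bm{M}}
\newcommand{\vP}{\bm{P}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\vPhi}{\bm{\Phi}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vSigma}{\bm{\Sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Grokking by Counting:\\ A Short Proof of Grokking in Ridge Regression}
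\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Vardi and Safran proved that over-parameterized ridge regression, trained by gradient descent, exhibits \emph{grokking}: (i) the training loss drops early, (ii) the test loss stays high for much longer, and (iii) the test loss finally drops too. We give a short, self-contained proof of their theorem, with the same bounds on the grokking time and the same sample complexity. The original proof of (iii) goes through Rademacher complexity, and so depends on symmetrization, the contraction principle and McDiarmid's inequality. We replace all of this by expanding one square and counting blocks of the sample. Markov's inequality is the only tail bound we use. The proof also removes two hypotheses and gives an explicit time by which (iii) occurs.
\end{abstract}

\section{Introduction}\label{sec:intro}
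A model \emph{groks} if it fits its training set and only much later begins to predict well on new data \citep{power2022}. A full proof of grokking needs three estimates along one trajectory: an upper bound on the time to fit, a lower bound on the time to generalize, and a guarantee that generalization does happen. The main result of \citet[Theorem 4.2]{xu2026} supplies all three for ridge regression with bounded features and a realizable teacher.

The first two estimates are essentially linear algebra. The third is where their proof needs outside theory. They bound the Rademacher complexity of a ball of linear predictors, pass to the squared loss by the contraction principle \citep[Theorem 12]{bartlett2002}, and apply a uniform convergence theorem \citep[Theorem 26.5]{shalev2014}, which rests on symmetrization and McDiarmid's inequality. A standard alternative for the squared loss is to show that the sample covariance $\vH$ is close to the population covariance $\vSigma$ in Frobenius norm \citep[e.g.][]{zwald2005}. That route still needs McDiarmid's inequality, or an exponential inequality for vector-valued sums, to make the sample size logarithmic in the failure probability.

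Our starting point is that $\vH$ need not be close to $\vSigma$. It is enough that $\vSigma\preceq 2\vH+\gamma\vI$ for a small $\gamma>0$. Half of the sample can certify this inequality, whatever the other half looks like, because every data point adds a positive semidefinite term to $\vH$. Our contributions are the following.
\begin{itemize}
\item We prove the end-to-end theorem (Theorem~\ref{thm:main}) without any result from learning theory, concentration of measure or convex optimization. The statistical part is a variance computation and a union bound (Lemma~\ref{lem:blocks}).
\item We control the limiting training loss, the limiting test loss and the norm of the limit by a single identity, Equation~\eqref{eq:square}. Stages (i) and (iii) are then the same triangle inequality in two seminorms.
\item As by-products, we drop one condition on the dimension and one on the weight decay, and make stage (iii) quantitative. Remark~\ref{rem:compare} compares the two statements, including a smallness condition that the original uses in its proof and that cannot be omitted.
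\end{itemize}

\subsection{Additional Related Work}
We keep two ingredients of \citet{xu2026}: the linear recursion for the distance to the ridge solution, and the null-space argument for stage (ii). Among later papers, \citet{kim2026} gives the exact mode decomposition for heavy-ball training of linear models, and bounds the limiting risk when the teacher lies in the span of the training features. \citet{kam2026} study Fourier features and express the limiting error through the spectrum of the sample covariance. We know of no proof of the end-to-end theorem other than the original one.

The ideas behind Lemma~\ref{lem:blocks} are classical. Amplifying a variance bound by a majority of independent blocks is the median-of-means argument \citep{nemirovsky1983,lugosi2019}, which \citet{hsu2016} use to build regression estimators for heavy-tailed data. Here the estimator is unchanged, and blocks appear only in the analysis. That lower bounds on a sample covariance require less than two-sided bounds is a theme of \citet{oliveira2016} and of the small-ball method. In particular, \citet{mendelson2017} proves lower bounds on a majority of blocks for general function classes, using Rademacher averages and Talagrand's inequality. We do not claim the inequality in Lemma~\ref{lem:blocks} as new. Our observation is that its most elementary form already gives the whole grokking theorem.

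\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:informal} describes the result informally. Section~\ref{sec:main} gives the formal statements and the idea of the proof, and Section~\ref{sec:discussion} concludes. Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:technical}.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. A matrix $\vM\succeq0$ defines the seminorm $\norm{\vv}_{\vM}=(\vv^\top\vM\vv)^{1/2}$. Its least eigenvalue is $\lambda_{\min}(\vM)$ and its least positive eigenvalue is $\lambda^+_{\min}(\vM)$.

\medskip\noindent\textbf{Linear regression and data generation.} Fix a feature map $\vphi:\R^d\to\R^m$ with $\norm{\vphi(\vx)}\le b$ for all $\vx$, and a teacher $\vtheta^*\in\R^m$. The inputs $\vx_1,\dots,\vx_n$ are i.i.d.\ copies of $\vx$, with labels $\langle\vtheta^*,\vphi(\vx_i)\rangle$. Let $\vPhi\in\R^{n\times m}$ have rows $\vphi(\vx_i)^\top$, and put
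\[
\vH=\tfrac1n\vPhi^\top\vPhi,\qquad \vSigma=\E[\vphi(\vx)\vphi(\vx)^\top].
\]
Both matrices have their eigenvalues in $[0,b^2]$. The original theorem divides by $\lambda_{\min}(\vSigma)$, so we also take it to be positive. The training and test losses of a student $\vtheta$ are
\[
L_n(\vtheta)=\tfrac12\norm{\vtheta-\vtheta^*}_{\vH}^2,\qquad L(\vtheta)=\norm{\vtheta-\vtheta^*}_{\vSigma}^2 .
\]

\noindent\textbf{Ridge regression.} For a weight decay $\lambda>0$ and a step size $\eta>0$, gradient descent (GD) on $L_n(\vtheta)+\frac\lambda2\norm{\vtheta}^2$ is
\begin{equation}\label{eq:gd}
\vtheta^{(t+1)}=\vA\vtheta^{(t)}+\eta\vH\vtheta^*,\qquad \vA=\vI-\eta(\vH+\lambda\vI).
\end{equation}
It starts from $\vtheta^{(0)}\sim\mathcal N(\bm0,\nu^2\vI)$, drawn independently of the sample. Its fixed point is the ridge solution $\vtheta_\lambda=(\vH+\lambda\vI)^{-1}\vH\vtheta^*$. For thresholds $c\ge\epsilon>0$ and integer times $t\geq0$, let
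\[
t_1=\max\{t: L_n(\vtheta^{(t)})\ge\epsilon\},\qquad t_2=\min\{t: L(\vtheta^{(t)})\le c\}.
\]
The \emph{grokking time} is $t_2-t_1$. If the first set is empty, as it is when $\vH=0$, upper bounds on $t_1$ hold vacuously.

\section{Informal Results}\label{sec:informal}
The theorem separates two time scales. One is set by the data and the other by the weight decay.

\begin{itheorem}[\textbf{End-to-end grokking}]
Suppose that $n$ and $m-n$ are large and $\lambda$ is small. With high probability, GD fits the training data within a number of steps that does not depend on $\lambda$. The test loss stays above $c$ for order $1/(\eta\lambda)$ steps, and it is below $\epsilon$ after order $1/(\eta\lambda)$ steps, up to logarithmic factors that do not depend on $\lambda$.
\end{itheorem}

\section{Grokking in Ridge Regression}\label{sec:main}

\subsection{Warmup: Grokking with the Zero Teacher}
If $\vtheta^*=\bm0$, then $\vtheta^{(t)}=\vA^t\vtheta^{(0)}$. Each step multiplies the component along an eigenvector of $\vH$ with eigenvalue $h$ by $1-\eta(h+\lambda)$. The training loss sees only components with $h>0$, so it decays quickly however small $\lambda$ is. The test loss also sees $\ker\vH$, where the factor is only $1-\eta\lambda$. This is the mechanism identified by \citet{xu2026}.

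\subsection{Grokking with Realizable Teachers}
A nonzero teacher adds a constant offset $\vr=\vtheta^*-\vtheta_\lambda$ to this picture. The work lies in showing that the offset is harmless.

\begin{theorem}[\textbf{End-to-end grokking for realizable teachers}]\label{thm:main}
Let $c\ge\epsilon>0$, $\delta\in(0,1)$ and $\eta<1/(\lambda+b^2)$. Suppose that
\begin{equation}\label{eq:hyp}
n\ge\frac{100\,b^4\norm{\vtheta^*}^4}{\epsilon^2}\ln\frac4\delta,\qquad
m-n\ge\max\left\{11\ln\frac2\delta,\ \frac{2\norm{\vtheta^*}^2}{\nu^2}\right\},\qquad
\lambda\norm{\vtheta^*}^2\le\frac\epsilon2,
\end{equation}
and put
\[
K=\frac{(m-n)\nu^2}{2}\left(\sqrt{\frac{c}{\lambda_{\min}(\vSigma)}}+\norm{\vtheta^*}\right)^{-2}.
\]
With probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item[$\mathrm{(i)}$] $\displaystyle t_1\le\frac{n\ln\bigl(6b^2\norm{\vtheta^{(0)}}^2/\epsilon\bigr)}{2\eta\,\lambda^+_{\min}(\vPhi^\top\vPhi)}$.
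\item[$\mathrm{(ii)}$] $(1-\eta\lambda)^{2t_2}\le 1/K$. Hence $\displaystyle t_2\ge\frac{\ln K}{4\eta\lambda}$ whenever $\ln(1-\eta\lambda)\ge-2\eta\lambda$, and in particular whenever $\lambda\le3b^2$.
\item[$\mathrm{(iii)}$] $L(\vtheta^{(t)})\le\epsilon$ for all $\displaystyle t\ge\frac{\ln\bigl(50b^2\norm{\vtheta^{(0)}}^2/\epsilon\bigr)}{2\eta\lambda}$.
\end{itemize}
\end{theorem}

The idea is as follows. The definition of $\vtheta_\lambda$ says that $\vH\vr=\lambda\vtheta_\lambda$. Squaring $\vtheta^*=\vtheta_\lambda+\vr$ therefore gives
\begin{equation}\label{eq:square}
\norm{\vtheta^*}^2=\norm{\vtheta_\lambda}^2+\frac2\lambda\norm{\vr}_{\vH}^2+\norm{\vr}^2 .
\end{equation}
So for every sample and every $\gamma\ge\lambda$, we have $\vr^\top(2\vH+\gamma\vI)\vr\le\gamma\norm{\vtheta^*}^2$. The limiting test loss is $\vr^\top\vSigma\vr$, so all we need from the sample is the next lemma.

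\begin{lemma}[\textbf{One-sided covariance bound}]\label{lem:blocks}
For every $\gamma>0$, we have $\vSigma\preceq2\vH+\gamma\vI$ with probability at least $1-2\exp\bigl(-n\gamma^2/(25b^4)\bigr)$.
\end{lemma}

\begin{remark}[\textbf{Comparison with the original statement}]\label{rem:compare}
The conditions in Equation~\eqref{eq:hyp} are those of \citet[Theorem 4.2]{xu2026}, with explicit constants and two omissions. We do not need $\lambda=O(b\sqrt\epsilon/\norm{\vtheta^*})$. Nor do we need $m-n=\Omega(c/(\lambda_{\min}(\vSigma)\nu^2))$, whose role is to make $K>1$. The bounds on $t_1$ and $t_2$ are theirs, constants included. Their version of (iii) holds for $t$ large enough, with no explicit time.

In two places we spell out what their proof uses. First, we write $\ln(4/\delta)$ for their $\log(1/\delta)$. For $\delta\le1/2$ these differ by a factor of at most $3$. Second, their proof takes $\lambda$ small enough that $\ln(1-\eta\lambda)\ge-2\eta\lambda$, and we record this in (ii). It follows from Equation~\eqref{eq:hyp} unless $\epsilon>6b^2\norm{\vtheta^*}^2$, in which case the zero predictor already has test loss below $\epsilon$. The first inequality of (ii) covers that case as well. Remark~\ref{rem:examples} shows that the theorem would be false without either convention.
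\end{remark}

\section{Discussion and Future Directions}\label{sec:discussion}
Grokking in ridge regression follows from two events: the initialization has enough mass in $\ker\vH$, and $\vSigma\preceq2\vH+\gamma\vI$. The second is a weaker requirement than concentration of $\vH$. Indeed, the proof of Lemma~\ref{lem:blocks} works unchanged if we assume only $\E\norm{\vphi(\vx)}^4\le b^4$. Under that assumption no two-sided exponential bound holds, because a single large feature vector can inflate $\vH$ with polynomially small probability.

We have kept the $\epsilon^{-2}$ sample size of the original theorem and have not tried to optimize it. It would be interesting to reach a nearly linear dependence on $1/\epsilon$ by an equally elementary argument. Another question is how to treat label noise, which adds a cross term to Equation~\eqref{eq:square} that positivity alone does not control.

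\appendix

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=\epsilon/(2\norm{\vtheta^*}^2)$, or $\gamma=\max\{\lambda,b^2\}$ if $\vtheta^*=\bm0$. Either way $\gamma\ge\lambda$. Let $\vP$ be the orthogonal projection onto $\ker\vH$. We work on the event
\begin{equation}\label{eq:event}
\vSigma\preceq2\vH+\gamma\vI\qquad\text{and}\qquad\norm{\vP\vtheta^{(0)}}^2\ge\frac{(m-n)\nu^2}{2}.
\end{equation}
The first part fails with probability at most $\delta/2$ by Lemma~\ref{lem:blocks}, and never fails if $\vtheta^*=\bm0$. Given the sample, $\norm{\vP\vtheta^{(0)}}^2/\nu^2$ is chi-squared with at least $m-n$ degrees of freedom. So the second part fails with probability at most $\delta/2$ by Lemma~\ref{lem:chi}.

Equations~\eqref{eq:square}, \eqref{eq:hyp} and \eqref{eq:event} give
\[
\norm{\vtheta_\lambda}\le\norm{\vtheta^*}\le\norm{\vtheta^{(0)}},\qquad
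\norm{\vr}_{\vSigma}^2\le2\norm{\vr}_{\vH}^2+\gamma\norm{\vr}^2\le\gamma\norm{\vtheta^*}^2\le\frac\epsilon2 .
\]
In particular $\norm{\vr}_{\vH}^2\le\epsilon/4$. Since $\vtheta_\lambda$ is the fixed point of Equation~\eqref{eq:gd},
\[
\vtheta^{(t)}-\vtheta^*=\vA^t\vu-\vr,\qquad\text{where }\vu=\vtheta^{(0)}-\vtheta_\lambda\text{ and }\norm{\vu}\le2\norm{\vtheta^{(0)}}.
\]
The matrix $\vA$ multiplies an eigenvector of $\vH$ with eigenvalue $h$ by $1-\eta(h+\lambda)\in(0,e^{-\eta(h+\lambda)}]$. Only eigenvalues between $\mu=\lambda^+_{\min}(\vPhi^\top\vPhi)/n$ and $b^2$ contribute to $\norm{\cdot}_{\vH}$. The triangle inequality therefore gives
\begin{align}
\sqrt{2L_n(\vtheta^{(t)})}&\le\norm{\vA^t\vu}_{\vH}+\norm{\vr}_{\vH}\le2b\norm{\vtheta^{(0)}}e^{-\eta\mu t}+\sqrt{\epsilon/4},\label{eq:train}\\
\sqrt{L(\vtheta^{(t)})}&\le\norm{\vA^t\vu}_{\vSigma}+\norm{\vr}_{\vSigma}\le2b\norm{\vtheta^{(0)}}e^{-\eta\lambda t}+\sqrt{\epsilon/2}.\label{eq:test}
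\end{align}
If $t$ exceeds the bound in (i), the right side of Equation~\eqref{eq:train} is at most $(2/\sqrt6+1/2)\sqrt\epsilon<\sqrt{2\epsilon}$. This proves (i). For $t$ as in (iii), the right side of Equation~\eqref{eq:test} is at most $7\sqrt{\epsilon/50}<\sqrt\epsilon$. This proves (iii), and shows that $t_2$ is finite.

For (ii), Equation~\eqref{eq:gd} and $\vP\vH=0$ give $\vP\vtheta^{(t)}=(1-\eta\lambda)^t\vP\vtheta^{(0)}$. As $L(\vtheta^{(t_2)})\le c$,
\[
(1-\eta\lambda)^{t_2}\sqrt{\frac{(m-n)\nu^2}{2}}\le\norm{\vtheta^{(t_2)}}\le\norm{\vtheta^{(t_2)}-\vtheta^*}+\norm{\vtheta^*}\le\sqrt{\frac{c}{\lambda_{\min}(\vSigma)}}+\norm{\vtheta^*}.
\]
Squaring gives $(1-\eta\lambda)^{2t_2}\le1/K$. If $\ln(1-\eta\lambda)\ge-2\eta\lambda$, this implies $e^{-4\eta\lambda t_2}\le1/K$, which is the stated bound. Finally, $\lambda\le3b^2$ forces $\eta\lambda<3/4$, and $\ln(1-x)\ge-2x$ on $[0,3/4]$ by concavity.
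\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
If $\gamma\ge b^2$, then $\vSigma\preceq\gamma\vI$ and we are done. Otherwise let $k=\lceil16b^4/\gamma^2\rceil\le17b^4/\gamma^2$, and take $B=\lfloor n/k\rfloor$ disjoint blocks of $k$ sample points. Let $\vH_j$ be the average of $\vphi(\vx_i)\vphi(\vx_i)^\top$ over block $j$. Summing the variances of its entries,
\[
\E\norm{\vH_j-\vSigma}_F^2\le\frac{\E\norm{\vphi(\vx)}^4}{k}\le\frac{\gamma^2}{16}.
\]
Call block $j$ \emph{good} if $\norm{\vH_j-\vSigma}_F\le\gamma$, and \emph{bad} otherwise. The blocks are independent, and by Markov's inequality each is bad with probability at most $1/16$. By a union bound over sets of blocks, the probability that at least $B/2$ of them are bad is at most
\[
2^B\,16^{-B/2}=2^{-B}\le2\cdot2^{-n/k}\le2\exp\bigl(-n\gamma^2/(25b^4)\bigr).
\]
Outside this event there are $g\ge(B+1)/2>n/(2k)$ good blocks, and each satisfies $\vSigma-\gamma\vI\preceq\vH_j$. The remaining sample points contribute positive semidefinite terms to $\vH$, so
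\[
\vSigma-\gamma\vI\preceq\frac1g\sum_{j\text{ good}}\vH_j\preceq\frac{n}{gk}\,\vH\preceq2\vH.\qedhere
\]
\end{proof}

\begin{remark}[\textbf{The two conventions in Remark~\ref{rem:compare} are needed}]\label{rem:examples}
These examples play no part in the proof. Let $\vphi(\vx)$ be uniform on the standard basis of $\R^m$, so that $b=1$ and $\vSigma=\vI/m$, and let $n=1$.

First take $\vtheta^*=(1,\dots,1)$, $m\ge2$ and $c=\epsilon=1/4$. With $\log(1/\delta)$ read literally, all hypotheses hold once $\nu$ is large, $\lambda$ is small and $\delta$ is close to $1$. But $\vtheta_\lambda$ has only one nonzero coordinate, so the limiting test loss is always at least $1/2$.

Next take $\vtheta^*=\bm0$, $c=\epsilon=1$ and $\delta=1/4$, so that the displayed conditions on $n$ and $\lambda$, here and in \citet{xu2026}, are void. Fix $m$ and $\nu$ so large that the conditions on $m$ hold and $K\ge e^8$. With $\eta=1/(\lambda+2)$ we have $\norm{\vtheta^{(1)}}\le2\norm{\vtheta^{(0)}}/(\lambda+2)$. Hence $\Prob(t_2\le1)\to1$ as $\lambda\to\infty$, while $\ln K/(4\eta\lambda)>2$.
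\end{remark}

\section{Technical Lemmas}\label{app:technical}
The following standard bound is included for completeness.

\begin{lemma}[\textbf{Chi-squared lower tail}]\label{lem:chi}
If $Z$ is chi-squared with at least $q$ degrees of freedom, then $\Prob(Z\le q/2)\le e^{-q/11}$.
\end{lemma}

\begin{proof}
A standard Gaussian $G$ has $\E e^{-G^2/2}=2^{-1/2}$. By Markov's inequality, $\Prob(Z\le q/2)\le e^{q/4}\,\E e^{-Z/2}\le e^{q/4}2^{-q/2}\le e^{-q/11}$.
\end{proof}

\end{document}
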